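# A Pathwise Analysis of Dual Averaging, with Application to Heavy-Tailed Data Shuffled Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dual averaging for smooth convex composite finite sums. The $n$ components are read in a fixed order, and their gradients at the optimum have a bounded $q$-th centralized moment, $q\in(1,2]$. Known guarantees in this setting use stepsizes of order $1/(nL)$ and do not improve on full-batch gradient descent. We prove a deterministic error bound for much larger steps. It depends on the order through the length $m$ at which blocks of components have representative curvature, and through explicit partial sums of the noise at the optimum. For $q<2$, a single shuffle of the data then gives, after any number $K\ge1$ of epochs, an error of order

$$\frac{mLR^2}{nK}+\min\Big\{\frac{\bar\sigma R}{\sqrt K},\Big(\frac{L\bar\sigma^2R^4}{K^2}\Big)^{1/3}\Big\},\qquad \bar\sigma=\frac{\sigma}{n^{1-1/q}}.$$

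For least squares, $m$ is the coherence of the design times a logarithm. Both terms are unavoidable for methods that query along a weighted sum of past gradients. The second is unavoidable whatever order, stepsizes, clipping rule or radial regularizer such a method uses.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x),\tag{1}$$

with convex $L$-smooth components and a simple convex term $\psi$. Let $R$ bound the initial distance to a solution. Let $\sigma^q$ bound the $q$-th centralized moment of the component gradients at that solution, and let $1/p+1/q=1$.

Gao, Rack and Stich [1] analyze dual averaging with a quadratic and a $p$-th power regularizer under two access patterns. Up to a term involving the initial gap, they obtain the following.

- **Independent sampling.** The coefficient $\gamma$ of the quadratic regularizer can be of order $L$. The error after $T$ steps is $O(LR^2/T+\sigma R/T^{1/p})$.
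- **A fixed cyclic order.** The analysis needs $\gamma\ge4nL$. The error after $K$ epochs is $O\big(LR^2/K+(LR^{q+2}\sigma^q/K^q)^{1/(q+1)}\big)$.

The second bound wins as $K\to\infty$. However, it is of order at least $LR^2$ after one pass, and it never falls below the $LR^2/K$ of full-batch gradient descent. The authors ask whether the factor $n$ in $\gamma$ is an artifact. We ask a more specific question:

> If large steps are taken along a fixed order, which property of the order determines the error? Does shuffling heavy-tailed data once produce that property?

Neither argument in [1] applies here. From the second epoch on, the noise has already been seen, so there is no martingale. With large steps, the iterates move too far within an epoch for its noise to cancel at a common point.

### 1.1 Our contributions

- **A bound for every order (Theorem 1).** We bound the error of the algorithm of [1] along any sequence of components, with a proximal step at every iteration. The bound needs only $\gamma\ge64mL$, where $m$ is a curvature mixing length. For a cyclic order, $m=n$ is always valid. The noise enters only through partial sums at the optimum.
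- **One shuffle is enough (Theorem 2 and Corollary 1).** For $q<2$, the noise term after one shuffle has the order stated in the abstract, for every $K$ and without logarithmic factors. At $K=1$ it equals the independent-sampling rate $\sigma R/n^{1/p}$. For least squares, and for arbitrary components on a bounded domain, we derive the mixing length and do not assume it.
- **Matching lower bounds (Theorem 3).** The noise term cannot be improved by reshuffling, adaptive ordering, adaptive nonnegative stepsizes, clipping or radial regularizers. The term $mLR^2/T$ is also necessary for these methods. So the factor $n$ in [1] is real for some orders, and it can be replaced by $m$ in general.

### 1.2 Related work

**Incremental gradient methods.** For one shuffle and $\psi\equiv0$, Mishchenko et al. [2] obtain a bound that implies $O\big(LR^2/K+(L\bar\sigma^2R^4/K^2)^{1/3}\big)$ in our notation. Liu and Zhou [3] treat last iterates and proximal steps at epoch ends. Cai et al. [4] sharpen the smoothness constants. All three analyze one epoch at a time.

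Large-step guarantees are known for a single pass [5] and, at slower rates, for Lipschitz components [6]. Liu [7] recently showed that reshuffling *before every epoch* dominates independent sampling on smooth convex sums. We reuse one permutation throughout and allow a composite term.

The lower bounds of Cha et al. [8] concern constant stepsizes and weighted averages of iterates. Ours allow adaptive stepsizes and arbitrary outputs. They rely on an outlier, so they do not conflict with the gains from careful ordering under bounded noise [9].

**Dependent and heavy-tailed noise.** The closest work in spirit is that of Koloskova et al. [10], which builds on [11]. They remove $n$ from the stepsize for nonconvex problems without a composite term. They bound gradient norms using partial sums on a single time scale, uniformly in $x$. We bound objective values using all time scales, with the noise measured only at the optimum.

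Power regularizers for heavy tails are developed in [12]. Stochastic approximation with heavy-tailed or long-range dependent noise is studied in [13]. Multilevel randomization is another way to handle biased gradients [14], but it changes the algorithm and needs accuracy bounds at the query points.

**Techniques.** Our one-block estimate adapts the drift analysis of [1]. Using past iterates as comparators follows Shamir and Zhang [15]. Merging adjacent intervals goes back to Young [16]. The smaller of two adjacent increments is a classical tool for processes with jumps [17, Section 10]. Smoothed maxima of affine functions are standard hard instances [18].

## 2 Problem formulation, assumptions, and notation

Norms are Euclidean, $n\ge2$, and $C,c>0$ denote absolute constants. We write $\beta_g(x,y)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $\psi$ is proper, closed and convex. Problem (1) has a solution $x^\star$ with value $F^\star$, and $\|x_0-x^\star\|\le R$.

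**Assumption 2.** The vectors $\xi_i:=\nabla f_i(x^\star)-\nabla f(x^\star)$ satisfy $\frac1n\sum_i\|\xi_i\|^q\le\sigma^q$ for some $q\in(1,2]$.

These are the assumptions of [1]. We put $\bar\sigma=\sigma n^{-1/p}$. Since $q\le2$,

$$\sum_i\|\xi_i\|^2\le\sigma^2n^{2/q}=(n\bar\sigma)^2.\tag{2}$$

An *order* is any sequence of indices $i_1,i_2,\dots$. It is *shuffled once* if it repeats one uniformly random permutation.

We divide $T=mM$ steps into blocks $B_k=\{(k-1)m+1,\dots,km\}$ for $k\in[M]:=\{1,\dots,M\}$. We take $M$ to be a power of two, which costs at most a factor of two in the horizon. Define

$$\zeta_k=\sum_{t\in B_k}\xi_{i_t},\qquad \pi_k=\max_{r\in B_k}\Big\|\sum_{t\in B_k,\ t\le r}\xi_{i_t}\Big\|,\qquad \Pi=\sum_{k=1}^M\pi_k^2.$$

The next condition says that each block has roughly the curvature of the whole sum. It does not involve the noise $\xi_i$.

**Assumption 3** (curvature mixing with parameters $m$ and $\delta\ge0$). For all $k\in[M]$ and $x\in\operatorname{dom}\psi$,

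$$\tfrac12\beta_f(x^\star,x)-\delta\ \le\ \frac1m\sum_{t\in B_k}\beta_{f_{i_t}}(x^\star,x)\ \le\ 2\beta_f(x^\star,x)+\delta.$$

Every cyclic order satisfies it with $m=n$ and $\delta=0$. If the components differ by affine functions, every order satisfies it with $m=1$ and $\delta=0$. A shuffle gives short blocks in two further cases.

**Proposition 1.** Let Assumption 1 hold, let the order be shuffled once, and let $m\le n$ and $\eta\in(0,1)$. In each of the following cases, Assumption 3 holds for all $M$ with probability at least $1-\eta$.

(a) Let $f_i(x)=\frac12(\langle a_i,x\rangle-b_i)^2$, with $\Sigma=\frac1n\sum_ia_ia_i^\top\neq0$ and coherence $\nu=\max_ia_i^\top\Sigma^+a_i$. Take $m\ge7\nu\log(2dn/\eta)$ and $\delta=0$.

(b) Let the components be arbitrary and let $\operatorname{dom}\psi$ have diameter at most $D$. Take $\delta=4LD^2u/m$, where $u=d\log(6n^2/\eta)$.

## 3 Warmup: one block at a time

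**Algorithm 1** (dual averaging power-prox [1], on a given order).

1. **Input:** $x_0$, $\gamma>0$, $\lambda\ge0$, $m$ and $M$. Set $h(x)=\frac\gamma2\|x-x_0\|^2+\frac\lambda p\|x-x_0\|^p$.
2. For $t=1,\dots,T$, set
$$x_t=\arg\min_x\Big\{\Big\langle\sum_{s=1}^t\nabla f_{i_s}(x_{s-1}),x\Big\rangle+t\psi(x)+h(x)\Big\}.$$
3. **Output:** $\bar x=\frac1M\sum_{k=1}^Mx_{km}$.

The block length affects only the output. Write $y_k=x_{km}$ and $\Delta_k=0$ for $k\ge1$. It is convenient to put $y_0=x^\star$ and $\Delta_0=h(x^\star)$. Define

$$\phi(x)=\psi(x)-\psi(x^\star)+\langle\nabla f(x^\star),x-x^\star\rangle,\qquad H_k(x)=m\phi(x)+\sum_{t\in B_k}\beta_{f_{i_t}}(x^\star,x).$$

Optimality of $x^\star$ gives $\phi\ge0$, so $H_k\ge0$. Also $H_k(x^\star)=0$ and $F-F^\star=\beta_f(x^\star,\cdot)+\phi$.

**Lemma 1.** Let Assumption 1 hold and let $\gamma\ge64mL$. Put

$$E_k=\frac{8mL}{\gamma}\Big(\Delta_{k-1}+H_k(y_{k-1})+\frac{2\pi_k^2}{\gamma}\Big).$$

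Then for all $0\le a<b\le M$,

$$\frac\gamma2\|y_b-y_a\|^2+\sum_{k=a+1}^bH_k(y_k)\le\Delta_a+\sum_{k=a+1}^b\Big(H_k(y_a)+E_k+\langle\zeta_k,y_a-y_k\rangle\Big).\tag{3}$$

Now let Assumption 3 hold as well. Put $w_0=0$ and $w_k=m\big(F(y_k)-F^\star+2\delta\big)$ for $k\ge1$. Then

$$H_k(y_a)\le2w_a,\qquad H_k(y_k)\ge\tfrac12w_k-2m\delta.\tag{4}$$

Define

$$W=\sum_{k=1}^Mw_k,\qquad E=\sum_{k=1}^ME_k,\qquad A=2\Delta_0+\frac{16mL\Pi}{\gamma^2}+2T\delta.$$

By (4) and $8mL/\gamma\le1/8$,

$$\Delta_0+E+2T\delta\le A+W/4.\tag{5}$$

Inserting (4) and (5) into (3) with $(a,b)=(0,M)$ gives

$$W\le4A+4\sum_{k=1}^M\langle\zeta_k,x^\star-y_k\rangle.\tag{6}$$

By convexity, $F(\bar x)-F^\star\le W/T$, so it suffices to bound $W$. If the blocks are whole epochs, every $\zeta_k$ vanishes and (6) completes the analysis. This is the familiar epoch-wise argument. For shorter blocks the last sum remains, and $y_k$ may be correlated with $\zeta_k$ in any way.

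## 4 Dual averaging with large steps on a fixed order

A *dyadic interval* is a set $J=\{j2^\ell+1,\dots,(j+1)2^\ell\}\subseteq[M]$. Write $\zeta(J)=\sum_{k\in J}\zeta_k$. If $J$ has halves $J'$ and $J''$, put

$$\mu_J=\min\{\|\zeta(J')\|,\|\zeta(J'')\|\}.$$

We measure the noise of the order by

$$V=\sum_{\ell=0}^{\log_2M}V_\ell,\qquad V_0=\|\zeta([M])\|,\qquad V_\ell=\Big(\sum_{|J|=2^\ell}\mu_J^2\Big)^{1/2}\quad(\ell\ge1).\tag{7}$$

The minimum in $\mu_J$ is what suits heavy tails. An outlier lies in one interval at every scale, but it lies in only one half of that interval.

### 4.1 Sketch of convergence analysis

The analysis has two steps. The noise sum is controlled by how much the iterates oscillate at each scale. The oscillation is controlled in turn by the objective gaps. Full proofs are in Appendix D.

Let $\operatorname{diam}(J)=\max_{j,k\in J}\|y_j-y_k\|$. For $U\subseteq[M]$, put

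$$Z(U)=\sum_{J\subseteq U,\ |J|\ge2}\mu_J\operatorname{diam}(J),\qquad Z=Z([M]),$$

where the sum is over dyadic intervals.

**Lemma 2.** There is a nonnegative set function $c(\cdot)$ with $c([M])=V$ and the following properties.

(i) If $0\le a<b\le M$ and $U\supseteq\{a+1,\dots,b\}$, then
$$\sum_{k=a+1}^b\langle\zeta_k,y_a-y_k\rangle\le Z(U)+3c(U)\max_{a<k\le b}\|y_k-y_a\|.$$

(ii) If a family of sets $U$ covers each index at most twice, then $\sum_Uc(U)^2\le4V^2$.

The proof runs a tournament on the dyadic tree. At each merge, the lighter half is moved to the evaluation point of the heavier half, at a cost of at most $\mu_J\operatorname{diam}(J)$.

To bound the diameters, we give each dyadic interval $I$ an anchor $a_I$.

- If $I$ is the leftmost interval of its length, set $a_I=0$.
- Otherwise, let $I^-$ be the preceding interval of the same length, and let $a_I$ minimize $w_a$ over $a\in I^-$.

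Put

$$\rho_I=\max_{a_I<k\le\max I}\|y_k-y_{a_I}\|,\qquad \rho^2=\max_{\ell\ge0}\sum_{|I|=2^\ell}\rho_I^2.$$

**Lemma 3.** Under Assumptions 1 and 3 with $\gamma\ge64mL$, we have $Z\le2V\rho$ and

$$\frac\gamma4\rho^2\le\Delta_0+4W+2E+2Z+\frac{36V^2}{\gamma}.$$

The anchor has a small objective gap, so by (3) the later iterates cannot move far from it. The resulting bound is the same at every scale. Combining the lemmas gives the main estimate.

**Theorem 1.** Let Assumptions 1 and 3 hold. For every order, every $\gamma\ge64mL$ and every $\lambda\ge0$, Algorithm 1 satisfies

$$F(\bar x)-F^\star\le\frac{10\,h(x^\star)}{T}+\frac{16000\,V^2}{\gamma T}+\frac{80\,mL\,\Pi}{\gamma^2T}+10\delta.\tag{8}$$

*Proof.* Put $X=V\rho$ and $Y=V^2/\gamma$. Apply Lemma 2(i) with $U=[M]$ to (6), and use $Z\le2X$ and $\rho_{[M]}\le\rho$. This gives $W\le4A+20X$.

By (5), $\Delta_0+2E\le2A+W/2$. Lemma 3 therefore gives

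$$\frac\gamma4\rho^2\le2A+\tfrac92W+4X+36Y\le20A+94X+36Y.$$

Multiplying by $4Y$ yields $X^2\le80AY+376XY+144Y^2$. Hence

$$X\le388Y+\sqrt{80AY}\le788Y+A/20.$$

Thus $W\le5A+15760Y$, and dividing by $T$ proves (8). ∎

**Remark 1.** Theorem 1 uses neither randomness nor periodicity, and $\operatorname{dom}\psi$ may be unbounded. The quantities $V$ and $\Pi$ depend only on the order and the vectors $\xi_i$, not on the iterates.

### 4.2 Shuffling once

Under Assumption 2, the sum of the noise over a short window can have a very large variance. The smaller of two adjacent sums does not.

**Lemma 4.** Let Assumption 2 hold and let the order be shuffled once. Let $S'$ and $S''$ be the sums of $\xi_{i_t}$ over two adjacent windows of $j$ steps each. Then

$$\mathbb E\min\{\|S'\|,\|S''\|\}^2\le10\,\sigma^2\min\{j,n\}^{2/q}.$$

Moreover, if $m\le n$ and $T\le nK$ with $K\ge1$, then

$$\mathbb EV^2\le784\,\Lambda^2K(n\bar\sigma)^2,\qquad \mathbb E\Pi\le48K(n\bar\sigma)^2,$$

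where $\Lambda=\min\{1/(2-q),\ 1+\log_2(n/m)\}$.

For $q<2$, the bounds on the levels in (7) decay geometrically on both sides of the epoch length. At $q=2$, all levels below the epoch length receive the same bound.

**Theorem 2.** Let Assumptions 1 and 2 hold, let the order be shuffled once, and let $K\ge1$ and $m\le n$. Let $M$ be the largest power of two with $mM\le nK$. Let $\mathcal A$ be the event that Assumption 3 holds with parameters $m$ and $\delta$. Take any $\lambda\in[0,\gamma R^{2-p}]$.

(a) With $\gamma=64mL+\Lambda n\bar\sigma\sqrt K/R$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,(F(\bar x)-F^\star)\big]\le C\Big(\frac{mLR^2}{nK}+\delta+\frac{\Lambda\bar\sigma R}{\sqrt K}\Big).$$

(b) With $m=n$ and $\gamma=64nL+n(KL\bar\sigma^2/R^2)^{1/3}$,
$$\mathbb E\big[F(\bar x)-F^\star\big]\le C\Big(\frac{LR^2}{K}+\Big(\frac{L\bar\sigma^2R^4}{K^2}\Big)^{1/3}\Big).$$

*Proof.* We have $T\ge nK/2$ and $h(x^\star)\le\gamma R^2$. Since $mL\le\gamma$, Theorem 1 and Lemma 4 bound the expectation in (a) by

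$$C\Big(\frac{\gamma R^2}{nK}+\frac{\Lambda^2n\bar\sigma^2}{\gamma}+\delta\Big).$$

In (b), Assumption 3 always holds with $\delta=0$, and $V=0$. The bound becomes $C\big(\gamma R^2/(nK)+Ln^2\bar\sigma^2/\gamma^2\big)$. Substituting the stated values of $\gamma$ proves both parts. ∎

Part (b) is the rate of [2], here with a proximal step at every iteration. Part (a) is the new regime. Put

$$\mathcal E_K=\min\Big\{\frac{\bar\sigma R}{\sqrt K},\Big(\frac{L\bar\sigma^2R^4}{K^2}\Big)^{1/3}\Big\}.$$

The second expression is the smaller one exactly when $K\ge(LR/\bar\sigma)^2$, and it then dominates $LR^2/K$. We use (b) in that range and (a) otherwise.

**Corollary 1.** Let Assumptions 1 and 2 hold with $q<2$, and let the order be shuffled once. For every $K\ge1$ and $\eta\in(0,1/2)$, there are parameters for which Algorithm 1 uses at most $K$ epochs and satisfies

$$F(\bar x)-F^\star\le\frac C\eta\Big(\mathcal R_K+\frac{\mathcal E_K}{2-q}\Big)$$

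with probability at least $1-2\eta$. Here:

- for least squares with any $\psi$, $\ \mathcal R_K=\nu\log(2dn/\eta)\,LR^2/(nK)$;
- for arbitrary components on a domain of diameter at most $D$, with $D\ge R$, $\ \mathcal R_K=LD^2\sqrt{u/(nK)}$, where $u=d\log(6n^2/\eta)$.

*Proof.* In Theorem 2(a), take $m=\min\{n,\lceil7\nu\log(2dn/\eta)\rceil\}$ in the first case and $m=\min\{n,\lceil\sqrt{unK}\rceil\}$ in the second. If $m=n$, take $\delta=0$. Otherwise use Proposition 1. Then apply Markov's inequality. ∎

**Remark 2.** In the second case, $\mathcal R_K\le\bar\sigma R/\sqrt K$ as soon as $\sigma n^{1/q-1/2}\ge LD^2\sqrt u/R$. For $q<2$ and fixed $d,L,D,R,\sigma$, this holds for all large $n$. The error is then $O(\mathcal E_K/(2-q))$ uniformly in $K$. In the range $K\le(LR/\bar\sigma)^2$, this improves on the one-shuffle bound of [2] by a factor of order $LR/(\bar\sigma\sqrt K)$.

**Remark 3.** The independent-sampling noise term of [1] at $T=nK$ is $\bar\sigma R/K^{1/p}$, which is at least $\mathcal E_K$. By (2), the usual finite-variance analysis improves it to $\bar\sigma R/\sqrt K$. One shuffle matches that improved noise term for every $K$, and beats it once $K\gg(LR/\bar\sigma)^2$.

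## 5 Lower bounds

Translate so that $x_0=0$. A *ray method* starts from $z_0=0$. At step $t$ it chooses an index $i_t$ and a scalar $\eta_t\ge0$, and observes the value and gradient of $f_{i_t}$ at $\eta_tz_{t-1}$. It then chooses $a_t\ge0$ and sets

$$z_t=z_{t-1}-a_t\nabla f_{i_t}(\eta_tz_{t-1}).$$

All choices, and the final output $\hat x$, may depend arbitrarily on past observations and on a random seed.

When $\psi$ is zero or the indicator of a centered ball, Algorithm 1 is a ray method, and so is dual averaging with any time-varying convex radial regularizers. Unconstrained SGD with any nonnegative stepsize rule is also a ray method. This includes norm clipping and normalization.

**Theorem 3.** Let $d\ge5$, and let $\psi$ be zero or the indicator of the ball of radius $R$ centered at $0$.

(a) Suppose a ray method uses each component at most $K$ times, in any adaptive order. Then there is an instance on which, with probability at least $1/2$,
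$$F(\hat x)-F^\star\ge c\min\{LR^2,\mathcal E_K\}.$$
The instance satisfies Assumptions 1 and 2. It also satisfies Assumption 3 for every order, with $m=1$ and $\delta=0$.

(b) Let $m$ be an even divisor of $n$. Suppose a ray method takes $T\ge m$ steps in the cyclic order $0,1,\dots,n-1$. Then there is an instance on which, with probability at least $1/2$,
$$F(\hat x)-F^\star\ge c\,\frac{mLR^2}{T}.$$
The instance satisfies Assumption 1, Assumption 2 with $\sigma=0$, and Assumption 3 with this $m$ and $\delta=0$.

In the hard instances, a descent direction can be learned only inside a thin tube. The noise carries the gradient sum across this tube in a fixed direction until the next outlier reverses it. Short steps therefore gain little per crossing. A long step leaves the tube, and returning undoes its progress. The proof is in Appendix E.

Some restriction on the method is necessary, since accelerated full-batch gradient descent has error $O(LR^2/K^2)$.

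## 6 Conclusion, limitation, and outlook

On a fixed order, dual averaging needs a regularization strength proportional to the curvature mixing length, which can be far below $n$. Its remaining error is controlled by a deterministic function of the noise at the optimum. For $q<2$, one shuffle makes the noise term optimal among ray methods, for every number of epochs. The power regularizer is allowed in these results but is not needed.

Several questions remain open. For general components, our curvature term contains $\sqrt d$, and we do not know whether one shuffle can avoid it. At $q=2$ the upper bound loses a factor $1+\log_2(n/m)$, which the lower bound does not match. Our parameters depend on $\sigma$, $q$, $R$ and $K$, and the guarantees concern an averaged iterate. We have not optimized the constants.

## A Auxiliary facts and technical lemmas

**Fact 1.** Let $P_r$ be the sum of the first $r$ draws without replacement from vectors $b_1,\dots,b_n$ with mean $\bar b$. For $j\le n$,

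$$\mathbb E\|P_j\|^2\le j^2\|\bar b\|^2+\frac jn\sum_i\|b_i\|^2.$$

If $\bar b=0$, then also $\mathbb E\max_{r\le j}\|P_r\|^2\le48\frac jn\sum_i\|b_i\|^2$.

*Proof.* The variance of $P_j$ is $\frac{j(n-j)}{n(n-1)}\sum_i\|b_i-\bar b\|^2$, which gives the first claim.

If $\bar b=0$, then $P_r/(n-r)$ is a martingale. For $j\le n/2$, Doob's inequality gives $\mathbb E\max_{r\le j}\|P_r\|^2\le16\,\mathbb E\|P_j\|^2$. For larger $j$, split the draws into at most three windows of length at most $n/2$ and apply Cauchy–Schwarz. ∎

**Fact 2** (concentration without replacement).

(i) [19, Theorem 4] The expectation of a continuous convex function of a sum of scalar draws without replacement is at most its value with replacement.

(ii) [20, Theorem 2.2] Consider a finite family of positive semidefinite matrices of dimension at most $d$, with mean the identity and norms at most $\nu$. The average of $m$ draws without replacement has spectrum in $[1/2,2]$, except with probability at most
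$$d(2/e)^{m/(2\nu)}+d(e/4)^{m/\nu}\le2d\,e^{-m/(7\nu)}.$$

**Fact 3** (Moreau envelope). Let $\chi$ be convex and $B$-Lipschitz, and let $\chi^L(x)=\min_v\{\chi(v)+\frac L2\|x-v\|^2\}$. Then $\chi^L$ is convex and $L$-smooth. It has the same minimizers and minimum as $\chi$, and $\chi^L\ge\chi-B^2/(2L)$. The minimizing $v$, called the proximal point, satisfies $\|v-x\|\le B/L$ and $\nabla\chi^L(x)=L(x-v)\in\partial\chi(v)$.

## B Missing proofs from Section 2

*Proof of Proposition 1.* Each block is a uniform sample of size $m$ without replacement. A block is determined by its starting position modulo $n$, so at most $n$ distinct blocks occur.

(a) Here $\beta_{f_i}(x^\star,x)=\frac12\langle a_i,x-x^\star\rangle^2$. Apply Fact 2(ii) to the matrices $\Sigma^{-1/2}a_ia_i^\top\Sigma^{-1/2}$ on the range of $\Sigma$, and take a union bound over the blocks.

(b) On $\operatorname{dom}\psi$, each function $\beta_{f_i}(x^\star,\cdot)$ is $LD$-Lipschitz and takes values in $[0,B]$, where $B=LD^2/2$.

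Fix $x$ and a block, and let $\hat\beta$ be the block average. By Fact 2(i) and convexity of the exponential,

$$\mathbb E\exp(\pm m\hat\beta/B)\le\exp\big(m(e^{\pm1}-1)\beta_f(x^\star,x)/B\big).$$

Markov's inequality shows that, except with probability $2e^{-u}$,

$$(1-e^{-1})\beta_f(x^\star,x)-\frac{Bu}{m}\le\hat\beta\le(e-1)\beta_f(x^\star,x)+\frac{Bu}{m}.$$

Take a union bound over the blocks and over a $(D/n)$-net of the domain with at most $(3n)^d$ points. The failure probability is at most $2n(3n)^de^{-u}\le\eta$. Passing from the net to the whole domain adds at most $3LD^2/n$ to the error. Finally, $Bu/m+3LD^2/n\le4LD^2u/m$. ∎

## C Missing proofs from Section 3

*Proof of Lemma 1.* Define

$$\widehat F_t(x)=f_{i_t}(x_{t-1})+\langle\nabla f_{i_t}(x_{t-1}),x-x_{t-1}\rangle+\psi(x)-f_{i_t}(x^\star)-\psi(x^\star).$$

The function $\Psi_t=h+\sum_{s\le t}\widehat F_s$ is $\gamma$-strongly convex and is minimized at $x_t$. Write $\Psi_t^\star$ for its minimum. Then $\Delta_k=\Psi_{km}(y_k)-\Psi_{km}^\star$ for every $k\ge0$.

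Put $G_t=\beta_{f_{i_t}}(x^\star,\cdot)+\phi\ge0$, so that $H_k=\sum_{t\in B_k}G_t$. Convexity and smoothness give, for $x\in\operatorname{dom}\psi$,

$$-\frac L2\|x-x_{t-1}\|^2\le\widehat F_t(x)-G_t(x)-\langle\xi_{i_t},x-x^\star\rangle\le0.\tag{9}$$

*Drift within a block.* Fix $k$, and put $t_0=(k-1)m$ and $r=\max_{t_0\le t\le km}\|x_t-y_{k-1}\|$. For $t$ in this range,

$$\Psi_t^\star\ge\Psi_{t_0}^\star+\sum_{s=t_0+1}^t\widehat F_s(x_t).\tag{10}$$

Strong convexity, (9) and (10) give

$$\begin{aligned}\frac\gamma2\|x_t-y_{k-1}\|^2&\le\Psi_t(y_{k-1})-\Psi_t^\star\\&\le\Delta_{k-1}+\sum_{s=t_0+1}^t\big(\widehat F_s(y_{k-1})-\widehat F_s(x_t)\big)\\&\le\Delta_{k-1}+H_k(y_{k-1})+\pi_kr+2mLr^2.\end{aligned}$$

Maximize over $t$, and use $2mL\le\gamma/8$ and $\pi_kr\le\gamma r^2/8+2\pi_k^2/\gamma$. This gives

$$\frac\gamma4r^2\le\Delta_{k-1}+H_k(y_{k-1})+\frac{2\pi_k^2}{\gamma},$$

that is, $2mLr^2\le E_k$.

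*Progress over blocks.* Taking $t=km$ in (10) and using (9),

$$\Psi_{km}^\star-\Psi_{(k-1)m}^\star\ge H_k(y_k)+\langle\zeta_k,y_k-x^\star\rangle-E_k.\tag{11}$$

Strong convexity and the upper bound in (9) also give

$$\frac\gamma2\|y_b-y_a\|^2\le\Delta_a+\sum_{k=a+1}^b\big(H_k(y_a)+\langle\zeta_k,y_a-x^\star\rangle\big)-\big(\Psi_{bm}^\star-\Psi_{am}^\star\big).$$

Summing (11) over $a<k\le b$ and substituting proves (3). ∎

## D Missing proofs from Section 4

*Proof of Lemma 2.* Give each dyadic interval $J$ a representative $\tau(J)\in J$. A singleton represents itself. A longer interval inherits the representative of the half with the larger value of $\|\zeta(\cdot)\|$, with ties going to the left. Let $J^\circ$ be the other half, so that $\|\zeta(J^\circ)\|=\mu_J$. Call $\tau(J)$ and $\tau(J^\circ)$ the *marked points* of $J$.

For any vectors $v_1,\dots,v_M$ and any $J$ with halves $J',J''$,

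$$\langle\zeta(J'),v_{\tau(J')}\rangle+\langle\zeta(J''),v_{\tau(J'')}\rangle=\langle\zeta(J),v_{\tau(J)}\rangle+\langle\zeta(J^\circ),v_{\tau(J^\circ)}-v_{\tau(J)}\rangle.$$

Summing over the tree gives

$$\sum_k\langle\zeta_k,v_k\rangle=\langle\zeta([M]),v_{\tau([M])}\rangle+\sum_{|J|\ge2}\langle\zeta(J^\circ),v_{\tau(J^\circ)}-v_{\tau(J)}\rangle.\tag{12}$$

Put $c_0(U)=V_0\,\mathbf 1[\tau([M])\in U]$. For $\ell\ge1$, let $c_\ell(U)^2$ be the sum of $\mu_J^2$ over the intervals of length $2^\ell$ that have a marked point in $U$. Set $c(U)=\sum_\ell c_\ell(U)$. Then $c([M])=V$.

(i) Let $Q=\{a+1,\dots,b\}$ and $r=\max_{k\in Q}\|y_k-y_a\|$. Apply (12) with $v_k=(y_a-y_k)\mathbf 1[k\in Q]$.

- The first term is at most $c_0(U)r$.
- The intervals $J\subseteq Q$ contribute at most $Z(U)$.
- Any other interval contributes zero unless it has a marked point in $Q$, and then it contributes at most $2\mu_Jr$. At each level, at most two intervals meet $Q$ without being contained in it. Together they contribute at most $2\sqrt2\,c_\ell(U)r$.

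Adding these bounds proves (i).

(ii) Each interval has two marked points, and each point lies in at most two sets of the family. Hence $\sum_Uc_\ell(U)^2\le4V_\ell^2$ for every $\ell$. Minkowski's inequality proves (ii). ∎

*Proof of Lemma 3.* We have $\operatorname{diam}(J)\le2\rho_J$. Applying Cauchy–Schwarz at each level gives $Z\le2V\rho$.

Now fix a level. Put $U_I=I$ for the leftmost interval, and $U_I=I^-\cup I$ for the others. These sets cover each index at most twice.

Apply (3) with $a=a_I$ and with $b$ attaining $\rho_I$. Drop the nonnegative sum on the left, and use (4) and Lemma 2(i):

$$\frac\gamma2\rho_I^2\le\Delta_{a_I}+2(b-a_I)w_{a_I}+\sum_{k\in U_I}E_k+Z(U_I)+3c(U_I)\rho_I.$$

For the leftmost interval, $w_{a_I}=0$ and $\Delta_{a_I}=\Delta_0$. For the others, $\Delta_{a_I}=0$, and the choice of anchor gives $2(b-a_I)w_{a_I}\le4\sum_{k\in I^-}w_k$. Also,

$$3c(U_I)\rho_I\le\frac\gamma4\rho_I^2+\frac{9c(U_I)^2}{\gamma}.$$

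Sum over the level and use Lemma 2(ii). Maximizing over levels proves the claim. ∎

*Proof of Lemma 4.* We may assume $\sigma>0$. Write $\Gamma=n\bar\sigma=\sigma n^{1/q}$.

Whole cycles sum to zero. By Fact 1 and (2), the sum over any window therefore has second moment at most $\Gamma^2$. This proves the first claim when $2j>n$, since then $\Gamma^2\le4\sigma^2\min\{j,n\}^{2/q}$.

Now let $2j\le n$, so that the two windows contain distinct components. Put $\theta=\sigma j^{1/q}$ and

$$\tilde\xi_i=\xi_i\mathbf 1[\|\xi_i\|\le\theta],\qquad b_i=\|\xi_i\|\mathbf 1[\|\xi_i\|>\theta].$$

Assumption 2 and $\sum_i\xi_i=0$ imply

$$\frac1n\sum_i\|\tilde\xi_i\|^2\le\frac{\theta^2}{j},\qquad\Big\|\frac1n\sum_i\tilde\xi_i\Big\|\le\frac1n\sum_ib_i\le\frac\theta j.$$

Let $\tilde S',\tilde S''$ be the window sums of $\tilde\xi$, and let $B',B''$ be those of $b$. By Fact 1, each of $\tilde S'$ and $\tilde S''$ has second moment at most $2\theta^2$. Moreover,

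$$\mathbb E[B'B'']=\frac{j^2}{n(n-1)}\sum_{i\ne k}b_ib_k\le j^2\Big(\frac1n\sum_ib_i\Big)^2\le\theta^2.$$

By considering the window with the smaller sum of $b$,

$$\min\{\|S'\|,\|S''\|\}\le\max\{\|\tilde S'\|,\|\tilde S''\|\}+\sqrt{B'B''}.$$

Squaring and taking expectations gives the bound $10\theta^2$, which is the first claim.

At level $\ell\ge1$ there are $T/(2j)$ intervals, and each half contains $j=m2^{\ell-1}$ steps. Hence

$$(\mathbb EV_\ell^2)^{1/2}\le\sqrt{5K}\,\Gamma\min\big\{(j/n)^{1/q-1/2},(n/j)^{1/2}\big\}.$$

Over the levels with $j\le n$, the last factor sums to at most $\min\{8/(2-q),\,1+\log_2(n/m)\}\le8\Lambda$. Over the remaining levels it sums to at most $4$. Since $\mathbb EV_0^2\le\Gamma^2$ and $\Lambda\ge1$, Minkowski's inequality gives $(\mathbb EV^2)^{1/2}\le28\Lambda\sqrt K\,\Gamma$.

Finally, Fact 1 and (2) give $\mathbb E\pi_k^2\le48(m/n)\Gamma^2$. Summing over the blocks gives the bound on $\Pi$. ∎

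## E Missing proofs from Section 5

We work in $\mathbb R^5$; any further coordinates are unused. Write $x[j]$ for the $j$-th coordinate and $|x|_\circ=\max\{|x[3]|,|x[4]|\}$. Let $\kappa>0$, $G\ge16\kappa$ and $\theta=25G^2/L$. Define

$$\varphi_{\rm in}(x)=-\kappa x[1],\qquad\varphi_{\rm out}(x)=11\kappa(x[1]-x[2])+G|x|_\circ+\theta,$$

$$\varphi_0=\max\{\varphi_{\rm in},\varphi_{\rm out}\},\qquad\varphi_\pm(x)=\max\{\varphi_0(x),\ \mp\kappa x[5]-\theta\}.$$

All these functions are convex and $2G$-Lipschitz.

**Lemma 5.** Let $z_0=0$ and $z_t=z_{t-1}-a_t(g_t+\omega_t)$, where

$$a_t,\eta_t\ge0,\qquad g_t\in\partial\varphi_0(v_t),\qquad\|v_t-\eta_tz_{t-1}\|\le5G/L.$$

Suppose that each $\omega_t$ is supported on coordinates 3 and 4, and that for some $s\ge2G$,

$$|\omega_t[3]|\ge s,\qquad s\le|\omega_t[4]|\le2s.$$

Suppose also that the steps split into at most $N$ consecutive runs, on each of which $\omega_t[3]$ has constant sign. If $3036N\kappa^2\le Gs$, then $\varphi_0(\eta z_t)\ge0$ for all $t$ and all $\eta\ge0$.

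*Proof.* Write $g_r$ as a convex combination of $\nabla\varphi_{\rm in}$ and a subgradient of $\varphi_{\rm out}$, using only pieces active at $v_r$. Let $\alpha_r$ be the weight on the latter. Put

$$P_t=\sum_{r\le t}a_r(1-\alpha_r),\qquad Q_t=\sum_{r\le t}a_r\alpha_r.$$

Then $z_t[1]=\kappa(P_t-11Q_t)$ and $z_t[2]=11\kappa Q_t$.

Suppose that $\varphi_0(\eta z_t)<0$. Then $\eta>0$, $z_t[1]>0$, and $G|z_t|_\circ<11\kappa(z_t[2]-z_t[1])$. Hence

$$P_t>11Q_t,\qquad G|z_t|_\circ<121\kappa^2Q_t.\tag{13}$$

In particular $w:=253\kappa^2Q_t/G$ is positive, and $|z_t|_\circ<w$. Call a step $r\le t$ *central* if $|z_{r-1}|_\circ<w$.

*Only central steps contribute to $P_t$.* If $\alpha_r<1$, then $\varphi_{\rm in}(v_r)\ge\varphi_{\rm out}(v_r)$. At $x=\eta_rz_{r-1}$, this gives $\varphi_{\rm in}(x)-\varphi_{\rm out}(x)\ge-20G^2/L>-\theta$. Equivalently,

$$G|x|_\circ<-12\kappa x[1]+11\kappa x[2].$$

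This inequality is strict and homogeneous, so $\eta_r>0$ and it also holds at $z_{r-1}$. There its right side is at most $253\kappa^2Q_{r-1}$. So step $r$ is central. It follows that noncentral steps have total weight at most $Q_t$.

In coordinates 3 and 4, $g_r$ has magnitude at most $G\le s/2$. Per unit of weight, coordinate 3 of $z$ therefore moves by at least $s/2$, in a fixed direction within each run. Coordinate 4 moves by between $s/2$ and $5s/2$.

*Long central steps.* Let step $r$ be central with $a_r\ge8w/s$. Let $b$ be the total weight of the noncentral steps that follow it, up to the next central step or through step $t$. Coordinate 4 lies in $(-w,w)$ before step $r$ and after these steps. Hence

$$\frac{a_rs}{2}\le2w+\frac{5sb}{2},$$

which gives $a_r\le10b$. These stretches are disjoint, so long central steps have total weight at most $10Q_t$.

*Short central steps.* Within a run, coordinate 3 moves by less than $2w$ between the starts of the first and last central steps. All central steps of the run except the last thus have total weight at most $4w/s$. The short central steps of the run therefore have total weight at most $12w/s$.

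Altogether,

$$P_t\le10Q_t+\frac{12Nw}{s}=10Q_t+\frac{3036N\kappa^2}{Gs}Q_t\le11Q_t.$$

This contradicts (13). ∎

*Proof of Theorem 3.* We choose parameters satisfying

$$16\kappa\le G\le s/2,\qquad G^2\le\kappa LR/300,\qquad3036N\kappa^2\le Gs.\tag{14}$$

The second condition says that $\theta\le\kappa R/12$. In both parts we use vectors $\omega^{i}$, $0\le i<n$, that are supported on coordinates 3 and 4 and sum to zero. We define three families of components, indexed by $\varsigma\in\{0,+,-\}$.

*Instance for (a).* We may assume $\sigma>0$. Take $s=\bar\sigma/5$, $N=3K$, and

$$\kappa=10^{-5}\min\Big\{LR,\ \frac{s}{\sqrt K},\ \Big(\frac{LRs^2}{K^2}\Big)^{1/3}\Big\},\qquad G=\min\Big\{\frac s2,\sqrt{\frac{\kappa LR}{300}}\Big\}.$$

Substitution verifies (14). Let $\omega^0[3]=-(n-1)s$ and $\omega^i[3]=s$ for $i\ge1$. Choose $\omega^i[4]\in\{s,-s,-2s\}$ with sum zero, which is possible for every $n\ge2$. Using the notation of Fact 3, set

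$$f_i^\varsigma=\big(\max\{\varphi_\varsigma,-\kappa R/4\}\big)^L+\langle\omega^i,\cdot\rangle.$$

Component 0 is used at most $K$ times, so there are at most $2K+1\le N$ runs. The components differ by linear functions, which gives Assumption 3. Since $\|\omega^0\|\le2ns$ and $\|\omega^i\|\le3s$ for $i\ge1$,

$$\Big(\frac1n\sum_i\|\omega^i\|^q\Big)^{1/q}\le2sn^{1/p}+3s\le\sigma.$$

This gives Assumption 2.

*Instance for (b).* Take $\kappa=10^{-7}mLR/T$, $G=\sqrt{\kappa LR/300}$, $s=2G$ and $N=\lceil2T/m\rceil\le3T/m$. Again (14) holds. Let $\omega^i=(0,0,s,s,0)$ on the first half of each block, and let $\omega^i$ be its negative on the second half. Set

$$f_i^\varsigma=\big(\max\{\varphi_\varsigma+\langle\omega^i,\cdot\rangle,\ -\kappa R/4\}\big)^L.$$

Every block has average exactly $f^\varsigma$, which gives Assumption 3.

*Solutions.* In both parts, the functions being smoothed are $5G$-Lipschitz. The point $x^\star_\pm=(R/4,R/2,0,0,\pm R/4)$ has norm less than $R$. It minimizes $f^\pm$, with value $-\kappa R/4$. In (b) it minimizes every component, so $\sigma=0$.

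*The two signs are indistinguishable.* Fix the random seed and run the method on the family $\varsigma=0$. We show by induction that every query $x$ satisfies $\varphi_0(x)\ge0$ and $x[5]=0$. This holds at the first query, which is the origin.

At such a query, the proximal point $v$ satisfies $\|v-x\|\le5G/L$ and $v[5]=0$. Hence

$$\varphi_0(v)\ge-10G^2/L>-\theta>-\kappa R/4.\tag{15}$$

In (a), it follows that the gradient is $g+\omega^i$ with $g\in\partial\varphi_0(v)$. In (b), the gradient is such a vector multiplied by a number in $[0,1]$, and we absorb that number into $a_t$. Lemma 5 now applies to the steps taken so far and gives $\varphi_0\ge0$ at the next query. The fifth coordinate remains zero. This completes the induction.

By (15), $\varphi_+$ and $\varphi_-$ agree with $\varphi_0$ near $v$. By convexity, $v$ is then the proximal point for all three families. So all three return the same values and gradients, and the method produces the same output $\hat x$ for both signs.

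*Conclusion.* Fact 3 and $\sum_i\omega^i=0$ give

$$f^\pm(\hat x)\ge\varphi_\pm(\hat x)-\frac\theta2\ge\mp\kappa\hat x[5]-\frac{3\theta}{2}.$$

For at least one sign, the error is therefore at least $\kappa R/4-3\theta/2\ge\kappa R/8$. This holds for every seed, so one of the two instances has this error with probability at least $1/2$. Substituting the two values of $\kappa$ proves (a) and (b). ∎
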